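# Self-concordance and the asymptotic order of interior SUMT methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider SUMT in predictor-corrector form. With a first order extrapolation and one Newton correction, the limiting order is $\frac43$ for the logarithmic barrier and $2$ for the exterior quadratic loss. We ask whether this gap can be closed by changing only the barrier function. Solutions are assumed to satisfy linear independence, strict complementarity and second order sufficiency. An order is understood as a guarantee valid from every nearby point that passes the usual stopping test.**

**First, we construct a $C^\infty$ barrier, independent of the problem and free of stored multipliers, whose limiting order is $2$. With extrapolations of order $k$, it raises the limit from $\frac23(k+1)$ to $k+1$. It retains the $\mathcal O(\sqrt m\log(m/\delta))$ iteration bound for accuracy $\delta$ on bounded, strictly feasible convex quadratic problems with $m$ convex quadratic constraints, given a centered starting point.**

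**Second, we show that the obstruction is self-concordance. Among separable barriers whose curvature is comparable to that of the logarithm, an order above $\frac23(k+1)$ on every problem forces the self-concordance constant to diverge as the barrier parameter vanishes. Arbitrarily slow divergence is enough to reach the limit $k+1$, which is optimal in this class.**

## I. Introduction

We study the nonlinear program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to } g(x)\le 0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$. The SUMT of Fiacco and McCormick [8] replaces it by unconstrained sub-problems indexed by a parameter $\rho\to0$, and links them by extrapolation.

Gould [9] obtained two-step superlinear convergence for the quadratic loss. For the logarithmic barrier, one extrapolation and one Newton correction give the limiting order $\frac43$, against $2$ for the quadratic loss [5]. A second correction improves $\frac43$ to $\frac85$ [7]. Dussault [6] examined inexact and high order variants, and found that inexactness also costs the interior method more. In the comparison drawn in [6], exterior methods have the better order, while interior methods have polynomial complexity.

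Must one choose between these two advantages? The established ways to speed up barrier methods change the algorithm. One may modify the Newton model [4], update multipliers [1], or exploit a conic structure [14]. Primal-dual methods [10], [11] store multipliers and reach high orders with one factorization per iteration, and we do not claim to outperform them. Here we keep the primal algorithm of [6] and look for the best barrier to use in it. To our knowledge this question has not been studied.

We first build a barrier that attains the exterior orders at every regular solution (Theorem 3.2). We then give an algorithm that has both these orders and the classical complexity bound on convex quadratically constrained problems (Corollary 4.2).

On the other hand, no uniformly self-concordant separable barrier improves on the logarithm when one correction is used, however it varies with $\rho$ (Theorem 5.1). The optimal limiting order of the basic scheme thus jumps from $\frac43$ to $2$ as soon as the self-concordance constant is allowed to diverge.

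The construction uses the fact that Newton's method is exact on an affine equation, so the barrier should be quadratic near the relevant slack. Kernels with a quadratic branch appear in [1], and holding the scaling constant while a slack stays in a window goes back to Karmarkar [12]. The difficulty here is that the relevant slack is unknown, and that a barrier cannot be quadratic everywhere.

## II. SUMT with a general barrier

We first fix the class of barriers, the iteration, and the meaning of order. The letter $C$ denotes positive constants, which may change from line to line.

### A. Barrier families

Let $s_i=-g_i$ and $0<\rho\le1$. The sub-problems minimize

$$\phi(x,\rho)=f(x)+\rho\sum_{i=1}^m\psi\big(s_i(x)/\rho,\rho\big),$$

where the kernel $\psi(u,\rho)$ is $C^\infty$ for $u>0$ and does not depend on the problem. Primes denote derivatives in $u$, and we put $\sigma=-\psi'$. Then

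$$\Phi(x,\rho):=\nabla_x\phi=\nabla f(x)+\sum_i y_i\nabla g_i(x),\qquad y_i=\sigma\big(s_i(x)/\rho,\rho\big).$$

The logarithmic barrier corresponds to $\sigma=1/u$. We call the kernel *log-like* if $\sigma\to0$ as $u\to\infty$ and, for some $K$ independent of $u$ and $\rho$,

$$K^{-1}\le -u^2\sigma'\le K. \tag{2}$$

Integration then gives $K^{-1}\le u\sigma\le K$. The *self-concordance constant* [13] is

$$\kappa(\rho)=\sup_{u>0}\frac{|\sigma''|}{2|\sigma'|^{3/2}},$$

which equals $1$ for the logarithm.

*Remark 2.1:* Uniformly self-concordant barriers are log-like. Indeed, suppose that $\psi\to\infty$ as $u\to0$, that $\sigma>0$, and that $\kappa\le\bar\kappa$ and $\sigma^2\le-\nu\sigma'$ for all $\rho$. The function $\theta=|\sigma'|^{-1/2}$ is $\bar\kappa$-Lipschitz and has lower limit $0$ at $u=0$, so $\theta\le\bar\kappa u$. From $(1/\sigma)'\ge1/\nu$ we get $\sigma\le\nu/u$. Finally, $\sigma(u)=\int_u^\infty\theta^{-2}\ge1/(\bar\kappa\theta(u))$, so $\theta\ge u/(\bar\kappa\nu)$.

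### B. Extrapolations and corrections

A pair $(x,\rho)$ is *accepted* if $g(x)<0$ and $\|\Phi(x,\rho)\|\le\rho$. Given such a pair, its residual $r=\Phi(x,\rho)$, and $\rho^+<\rho$, define a curve through $x$, for small $t$, by

$$\Phi(x_t,\rho_t)=(1-t)r,\qquad \rho_t=\rho+t(\rho^+-\rho). \tag{3}$$

As in [6], an iteration has two parts.

- **pred:** $\hat x$ is the value at $t=1$ of the Taylor polynomial of degree $k$ of $x_t$ at $t=0$.
- **corr:** Newton steps for $\Phi(\cdot,\rho^+)=0$ are taken from $\hat x$ until the point is accepted.

A step fails if it is undefined or leaves the region $g<0$.

### C. Terminology

A KKT point $x^*$ with multipliers $y^*$ and active set $I\ne\emptyset$ is *regular* if the active gradients are independent, $y_I^*>0$, and the second order sufficient conditions hold. We also require $f,g\in C^{k+2}$. At such a point, the Jacobian of

$$(x,y_I)\mapsto\Big(\nabla f+\sum_{i\in I}y_i\nabla g_i,\ g_I\Big) \tag{4}$$

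is nonsingular.

The scheme *sustains order $b>1$ with $l$ corrections* at $x^*$ if the following holds for some neighborhood $\mathcal N$ of $x^*$ and all small $\rho$. From every accepted $(x,\rho)$ with $x\in\mathcal N$, the iteration with $\rho^+=\rho^b$ reaches an accepted point of $\mathcal N$ in at most $l$ corrections. The *limiting order* is the supremum of such $b$.

## III. A barrier with the exterior orders

We interpolate $1/u$ by a polygon and round its corners. Each rounding is placed slightly to the right of its corner, and shrinks with $\rho$. As a result, no fixed point stays in a rounded part, not even a corner.

### A. Construction

Fix a nondecreasing $C^\infty$ function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $h>0$ be small, and put $q=1+h$ and $a_j=q^j$ for $j\in\mathbb Z$. The chords of $1/u$ are

$$L_j(u)=\frac{a_j+a_{j+1}-u}{a_ja_{j+1}}.$$

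Choose a smooth width $w:(0,1]\to(0,h/4]$ with $|\rho\,dw/d\rho|\le1$ such that, as $\rho\to0$,

$$w(\rho)\to0,\qquad \rho^\gamma/w(\rho)\to0\quad\text{for every }\gamma>0. \tag{5}$$

Such a width can tend to zero as slowly as we wish. To obtain one, take a slowly vanishing nondecreasing function of $\log\rho$, bounded by $h/4$, and mollify it.

For $a_j<u\le a_{j+1}$, define

$$\begin{aligned}
S(u,\rho)&=L_{j-1}(u)+\chi\Big(\frac{u-a_j}{a_jw(\rho)}\Big)\big(L_j(u)-L_{j-1}(u)\big),\\
\sigma(u,\rho)&=S(u,\rho)+\chi(u\sqrt\rho)\big(1/u-S(u,\rho)\big),
\end{aligned} \tag{6}$$

and let $\psi(u,\rho)=-\int_1^u\sigma$. Since $S=L_j$ on $[a_j(1+2w),\,a_{j+1}(1+w)]$, the pieces join smoothly. Moreover, $\sigma=S$ for $u\le1/\sqrt\rho$, and $\sigma=1/u$ for $u\ge2/\sqrt\rho$.

*Lemma 3.1:* If $h$ is below an absolute constant, then

$$|u\sigma-1|,\quad |u^2\sigma'+1|,\quad |u\rho\,\partial_\rho\sigma|\ \le\ \tfrac1{20},\qquad \kappa(\rho)\le C/w(\rho). \tag{7}$$

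For every $y>0$ there are positive numbers $\alpha,d,u^*,\beta$ with $\alpha-du^*=y$ such that, for all small $\rho$,

$$\sigma(u,\rho)=\alpha-du\qquad\text{when } |u-u^*|\le\beta w(\rho). \tag{8}$$

*Proof:* On $(a_j,a_{j+1}]$, both $L_{j-1}$ and $L_j$ equal $(1+\mathcal O(h^2))/u$, and their slopes equal $-(1+\mathcal O(h))/u^2$. With $t=(u-a_j)/(a_jw)$,

$$S=L_{j-1}+(q-q^{-1})\frac{w}{a_j}\,t\chi(t).$$

The functions $(t\chi)'$, $(t\chi)''$ and $t^2\chi'$ are bounded. Hence

$$uS-1=\mathcal O(h^2),\quad u^2S'+1=\mathcal O(h),\quad u^3S''=\mathcal O(h/w),\quad u\,\partial_wS=\mathcal O(h).$$

Now $\sigma-1/u=(1-\chi(u\sqrt\rho))(S-1/u)$. The cutoff stays bounded under $u\partial_u$, $u^2\partial_u^2$ and $\rho\partial_\rho$, so Eq.(7) follows for small $h$.

Given $y$, choose $j$ with $1/a_{j+1}\le y<1/a_j$ and write $L_j(u)=\alpha-du$. Then $u^*=L_j^{-1}(y)$ lies in $(a_j,a_{j+1}]$. Take $\beta=a_{j+1}$. For small $\rho$, the interval $|u-u^*|\le\beta w$ is contained in $[a_j(1+2w),\,a_{j+1}(1+w)]$ and lies below $1/\sqrt\rho$. ■

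We fix such an $h$ from now on.

### B. Asymptotic order

*Theorem 3.2:* Use the kernel of Eq.(6), and let $x^*$ be any regular point. Accepted pairs near $(x^*,0)$ satisfy $\rho/C\le\|x-x^*\|\le C\rho$. For small $\rho$, the function $\Phi(\cdot,\rho)$ has a unique zero $x(\rho)$ near $x^*$. Moreover:

1) With one correction, every order $1<b<k+1$ is sustained.
2) Let $c>0$. Replace $\hat x$ by any point within $\mathcal O(\rho^{1+c})$ of $x(\rho^+)$, and solve the Newton system with a residual $\mathcal O(\rho^{1+c})$. Then every order $1<b<1+c$ is sustained with one correction.
3) Without corrections, every order $1<b<(k+1)/2$ is sustained.

The bounds on $\|x-x^*\|$ make these Q-orders for the outer iterates. For $k=1$ the limit is $2$. Item 2 gives superlinear convergence for every $c>0$, whereas the analysis of the logarithm in [6] requires $c>\frac12$.

### C. Proof of Theorem 3.2

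*1) Reduction to a smooth model:* Let $(x,\rho)$ be accepted and close to $(x^*,0)$. For $i\notin I$ we have $s_i/\rho\ge2/\sqrt\rho$, so $y_i=\rho/s_i=\mathcal O(\rho)$. By linear independence, $y_I$ is close to $y_I^*>0$. Eq.(7) then gives $\rho/C\le s_i\le C\rho$ for $i\in I$, and hence $\|x-x^*\|\ge\rho/C$.

The map in Eq.(4) is $\mathcal O(\rho)$ at $(x,y_I)$. By the inverse function theorem,

$$\|x-x^*\|+\|y_I-y_I^*\|=\mathcal O(\rho). \tag{9}$$

For $i\in I$, let $\alpha_i,d_i,u_i^*,\beta_i$ be given by Lemma 3.1 with $y=y_i^*$. Let $\mathcal R$ be the open set of pairs near $(x^*,0)$ such that $|s_i(x)/\rho-u_i^*|<\beta_iw(\rho)$ for all $i\in I$. Its points are strictly feasible, and on it $\Phi$ coincides with

$$\Phi^0(x,\rho)=\nabla f+\sum_{i\in I}\Big(\alpha_i+\frac{d_ig_i}{\rho}\Big)\nabla g_i-\rho\sum_{i\notin I}\frac{\nabla g_i}{g_i}.$$

Since $\rho=o(w(\rho))$ and $\sigma$ is strictly decreasing in $u$, Eq.(8) and Eq.(9) show that accepted pairs near $(x^*,0)$ belong to $\mathcal R$.

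The equation $\Phi^0=r$ is equivalent to

$$\nabla f+\sum_{i\in I}y_i\nabla g_i-\rho\sum_{i\notin I}\frac{\nabla g_i}{g_i}=r,\qquad g_i=\rho\,\frac{y_i-\alpha_i}{d_i}\quad(i\in I). \tag{10}$$

At $(\rho,r)=(0,0)$, this system has the Jacobian of Eq.(4). It therefore defines $C^{k+1}$ functions $X(\rho,r)$ and $Y(\rho,r)$ near the origin.

The second equation gives $s_i(X(\rho,0))/\rho=u_i^*+\mathcal O(\rho)$. So $(X(\rho,0),\rho)\in\mathcal R$, and $X(\rho,0)$ is a zero of $\Phi(\cdot,\rho)$. Every accepted point near $x^*$ equals $X(\rho,r)$, where $r$ is its residual. In particular, $x(\rho)=X(\rho,0)$ is the only zero near $x^*$.

*2) The Hessian:* On $\mathcal R$ we have $\nabla_x\Phi=W+J^tDJ/\rho$. Here $J$ is the Jacobian of $g_I$, $D=\operatorname{diag}(d_i)$, and $W$ tends to the Hessian of the Lagrangian at $(x^*,y^*)$ as $(x,\rho)\to(x^*,0)$. Thus

$$M=\begin{pmatrix}W&J^t\\J&-\rho D^{-1}\end{pmatrix}$$

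has a bounded inverse. So does its Schur complement $\nabla_x\Phi$.

*3) The extrapolation:* Because $\mathcal R$ is open, the curve of Eq.(3) is $x_t=X(\rho_t,(1-t)r)$ for small $t$. The right hand side is defined on all of $[0,1]$, and its derivative of order $k+1$ is $\mathcal O(\rho^{k+1})$. Therefore

$$\|\hat x-x(\rho^+)\|=\mathcal O(\rho^{k+1}).$$

*4) The correction:* Suppose that $\|\hat x-x(\rho^+)\|\le\epsilon$ and that the Newton system is solved with a residual $R$, where $\|R\|\le\epsilon$ and

$$\epsilon=o\big(\rho^+w(\rho^+)\big). \tag{11}$$

Every point within $\mathcal O(\epsilon)$ of $x(\rho^+)$, paired with $\rho^+$, then lies in $\mathcal R$.

Let $\Delta=D\big(g_I(\hat x)-g_I(x(\rho^+))\big)/\rho^+$, which is $\mathcal O(\epsilon/\rho^+)$. We may write

$$\Phi(\hat x,\rho^+)=v+J^t\Delta, \tag{12}$$

where $v$ is the left side of the first equation of Eq.(10), evaluated at $\hat x$, $Y(\rho^+,0)$ and $\rho^+$. That expression vanishes at $x(\rho^+)$, so $v=\mathcal O(\epsilon)$.

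The Newton step $p$ satisfies $\nabla_x\Phi\,p=-\Phi+R$. With $\xi=DJp/\rho^++\Delta$, this reads

$$M\begin{pmatrix}p\\ \xi\end{pmatrix}=\begin{pmatrix}R-v\\-\rho^+D^{-1}\Delta\end{pmatrix}.$$

Hence $p=\mathcal O(\epsilon)$ and $(\hat x+p,\rho^+)\in\mathcal R$. The second derivatives of $\Phi^0(\cdot,\rho^+)$ are $\mathcal O(1/\rho^+)$, so

$$\|\Phi(\hat x+p,\rho^+)\|\le\epsilon+C\epsilon^2/\rho^+=o(\rho^+).$$

By Eq.(5), the condition in Eq.(11) holds for $\epsilon=C\rho^{k+1}$ when $b<k+1$, and for $\epsilon=C\rho^{1+c}$ when $b<1+c$. This proves items 1 and 2. Finally, Eq.(12) gives $\Phi(\hat x,\rho^+)=\mathcal O(\rho^{k+1}/\rho^+)$, which proves item 3. ■

## IV. Polynomial complexity

We now show that giving up a uniform bound on $\kappa$ does not harm the iteration bound. In this section, $f$ and the $g_i$ are convex quadratic functions, the feasible set is bounded, and $g(x)<0$ for some $x$. The optimal value is $f^*$, and the kernel is that of Eq.(6).

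Put $F=\phi/\rho$ and $F_0=f/\rho-\sum\log s_i$. The function $F_0$ is self-concordant with a positive definite Hessian [13]. Let $\|\cdot\|_x$ be the norm given by that Hessian. If $\|p\|_x\le t<1$, then $x+p$ is strictly feasible and [13]

$$(1-t)^2\nabla^2F_0(x)\preceq\nabla^2F_0(x+p)\preceq(1-t)^{-2}\nabla^2F_0(x). \tag{13}$$

We measure centrality by the dual norm $\lambda(x,\rho)=\|\nabla F(x)\|_x^*$.

*Proposition 4.1:*

1) If $\lambda\le\frac1{10}$, a full Newton step for $\phi$ at least halves $\lambda$.
2) If $\lambda(x,\rho)\le\frac1{20}$ and $0\le\theta\le1/(50\sqrt m)$, then $\lambda(x,(1-\theta)\rho)\le\frac1{10}$.
3) If $\lambda(x,\rho)\le\frac1{20}$, the minimizer $x(\rho)$ of $\phi$ satisfies $\|x(\rho)-x\|_x\le\frac18$, and $f(x)-f^*\le2m\rho$.

*Proof:* With $u_i=s_i/\rho$, and with $\sigma,\sigma'$ evaluated at $(u_i,\rho)$,

$$\nabla^2F=\frac{\nabla^2f}{\rho}+\sum_i\Big[(-u_i^2\sigma')\frac{\nabla g_i\nabla g_i^t}{s_i^2}+(u_i\sigma)\frac{\nabla^2g_i}{s_i}\Big].$$

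By Eq.(7), $0.95\,\nabla^2F_0\preceq\nabla^2F\preceq1.05\,\nabla^2F_0$.

The Newton step has length $t=\|p\|_x\le\lambda/0.95$, and

$$\nabla F(x+p)=\int_0^1\big(\nabla^2F(x+\tau p)-\nabla^2F(x)\big)p\,d\tau.$$

Using Eq.(13), the new value of $\lambda$ is at most

$$\frac t{1-t}\Big(\frac{1.05}{(1-t)^2}-0.95\Big)\le0.43\,\lambda.$$

This proves item 1.

At fixed $x$, Eq.(7) gives $|\partial y_i/\partial\rho|\le2/s_i$. Since $\nabla^2F_0\succeq\sum\nabla g_i\nabla g_i^t/s_i^2$, the update of $\rho$ changes $\Phi$ by at most $2\theta\rho\sqrt m$ in the dual norm. That norm does not increase when $\rho$ decreases. The new $\lambda$ is therefore at most $(\lambda+2\theta\sqrt m)/(1-\theta)\le\frac1{10}$, which is item 2.

For item 3, iterate Newton's method from $x$. The steps have local lengths at most $2^{-j}/19$, $j\ge0$. By Eq.(13), their lengths in the norm $\|\cdot\|_x$ sum to at most $2/17$, and the limit is $x(\rho)$. Weak duality gives $f(x(\rho))-f^*\le\sum y_is_i\le1.05\,m\rho$. Convexity and $\nabla f=\Phi-\sum y_i\nabla g_i$ give

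$$f(x)-f(x(\rho))\le\rho\,(\lambda+1.05\sqrt m)/8.$$

Adding the two bounds completes the proof. ■

A *short step* is an update of $\rho$ as in item 2, followed by one Newton step. It preserves $\lambda\le\frac1{20}$. Fix $1<b<k+1$ and consider the following outer iteration, with $\rho^+=\rho^b$.

- **fast:** Perform one extrapolation and one correction. Keep the result if it is accepted and has $\lambda\le\frac1{20}$.
- **safe:** Otherwise, go from $\rho$ to $\rho^+$ by short steps, taking $\theta=1/(50\sqrt m)$ except in the last one. Then take $\lceil2\log_2(1/\rho^+)\rceil$ Newton steps at $\rho^+$.

*Corollary 4.2:* Start from $\rho_0\le\frac12$ and $\lambda(x_0,\rho_0)\le\frac1{20}$. For $0<\delta\le\frac12$, the algorithm reaches $f(x)-f^*\le\delta$ after $\mathcal O(\sqrt m\log(m/\delta))$ factorizations, with a constant depending only on $b$. If the solution is regular, all but finitely many outer iterations are fast, and the outer iterates converge with Q-order $b$.

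*Proof:* It suffices to reach $\rho\le\delta/(2m)$, and this happens with $\log(1/\rho)\le b\log(2m/\delta)$ unless it holds at the start. Each outer iteration costs $\mathcal O(\sqrt m\log(1/\rho^+))$ factorizations. The values $\log(1/\rho^+)$ grow geometrically, which gives the bound.

A regular solution $x^*$ of a convex problem is unique. By item 3, the iterates and $x(\rho)$ tend to $x^*$. Section III-C gives $s_i(x(\rho))\ge\rho/C$, so item 3 and Eq.(13) give $\|\nabla^2F_0\|=\mathcal O(\rho^{-2})$ at the iterates.

A safe iteration ends with $\lambda\le\rho^2$, hence with $\|\Phi\|\le\rho\lambda\|\nabla^2F_0\|^{1/2}=\mathcal O(\rho^2)$. All late iterates are thus accepted, whichever branch produced them. By Theorem 3.2, the next fast trial is accepted as well. Since $\nabla_x\Phi$ has a bounded inverse on $\mathcal R$, that trial satisfies $\lambda^2\le C\|\Phi\|^2/\rho^+=\mathcal O(\rho^+)$, and it is kept. ■

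## V. Limits for other barriers

We now allow any log-like kernel, with any smooth dependence on $\rho$. The bounds come from the problems

$$(P_y)\qquad \min_{x\in\mathbb R^2}\ y\,s(x)+\tfrac12x_2^2\quad\text{subject to } s(x)=x_1-x_2^{k+1}\ge0,$$

where $y>0$. The solution $x^*=0$ is regular, with multiplier $y$.

*Theorem 5.1:* Let the kernel be log-like, and use extrapolations of order $k\ge1$.

1) On no problem $(P_y)$ is an order $b>k+1$ sustained with one correction, or an order $b>(k+1)/2$ without corrections.
2) Suppose that $\kappa(\rho)$ does not tend to infinity as $\rho\to0$, and let $b>\frac23(k+1)$. For all $y$ in a set of positive measure, order $b$ is not sustained on $(P_y)$ with one correction.
3) Suppose that the kernel does not depend on $\rho$, and let $l\ge1$. For some $y$, no order $b>(k+1)2^l/(2^l+1)$ is sustained on $(P_y)$ with $l$ corrections.

The logarithm attains the limit $\frac23(k+1)$, by Lemma 3.2 of [6] with $a=k$. By Remark 2.1 and item 2, it is therefore optimal among uniformly self-concordant kernels. Item 3 shows that the limit $\frac85$ of [7] is optimal among log-like kernels independent of $\rho$.

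Item 2 cannot be read off a Taylor expansion. The function $\sigma''$ may oscillate on scales that shrink with $\rho$, and the derivatives of $\sigma$ in $\rho$ may steer the extrapolate anywhere. We use a covering argument instead.

Throughout this section, $\sigma$ stands for $\sigma(\cdot,\rho^+)$ unless a second argument is shown. Its tangent at $a$ is $T_a(u)=\sigma(a)+\sigma'(a)(u-a)$. We define $u^*$ by $\sigma(u^*)=y$, and put $\epsilon=\rho^{k+1}/\rho^+$.

### A. The extrapolates fill an interval

On $(P_y)$,

$$\Phi(x,\rho)=\big(y-\sigma(s/\rho,\rho)\big)\nabla s+(0,x_2).$$

Let $\bar s(\rho)$ solve $\sigma(\bar s/\rho,\rho)=y$. For $0\le z\le\rho$, the point $(\bar s(\rho)+z^{k+1},z)$ has residual $(0,z)$ and a positive definite Hessian. These *test points* are accepted, and tend to $x^*$ with $\rho$.

The curve of Eq.(3) through a test point is

$$x_t=\big(\bar s(\rho_t)+(1-t)^{k+1}z^{k+1},\ (1-t)z\big).$$

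The Taylor polynomial of degree $k$ of $(1-t)^{k+1}$ equals $(-1)^k$ at $t=1$. Therefore

$$\hat x=\big(s_0+(-1)^kz^{k+1},\,0\big), \tag{14}$$

with $s_0$ independent of $z$. As $z$ varies, $a=\hat x_1/\rho^+$ fills a closed interval $\mathcal J_y$ of length $\epsilon$.

On the line $x_2=0$ the Hessian is diagonal. A Newton step, when defined, stays on that line and replaces $a$ by the solution $N(a)$ of $T_a(N(a))=y$.

*Lemma 5.2:* Let $y$ lie in a compact set $\mathcal Y\subset(0,\infty)$, and let $\rho^+$ be small. If at most one correction is needed from every test point, then

$$\mathcal J_y\subset[1/C,C],\qquad |T_a(u^*)-\sigma(u^*)|\le C\rho^+\quad\text{for all }a\in\mathcal J_y,$$

where $C$ depends only on $K$ and $\mathcal Y$.

*Proof:* Let $u^+$ be $a$ or $N(a)$, whichever is accepted. In both cases, $|\sigma(u^+)-y|\le\rho^+$ and $|T_a(u^+)-y|\le\rho^+$. By Eq.(2), $u^+$ and $u^*$ lie in a fixed compact subset of $(0,\infty)$, and $|u^+-u^*|\le C\rho^+$. Eq.(2) also gives

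$$T_a(u^+)\le\frac Ka-\frac{u^+}{2Ka^2}\quad\text{if }a\le\frac{u^+}2,\qquad T_a(u^+)\le\frac{2K}a\quad\text{if }a\ge u^+.$$

Since $T_a(u^+)\ge y/2$, the point $a$ is bounded away from $0$ and from infinity. Then $|\sigma'(a)|\le C$, and the last claim follows. ■

*Proof of item 1:* With one correction, Lemma 5.2 forces $\epsilon=\rho^{k+1-b}\le C$, so $b\le k+1$. Without corrections, $|\sigma(a)-y|\le\rho^+$ must hold on all of $\mathcal J_y$. This forces $\epsilon\le C\rho^+$, so $b\le(k+1)/2$. ■

### B. Points of definite curvature

Let $U=[1/(4\sqrt K),\,2\sqrt K]$ and $\Lambda=1+\max_U|\sigma''|$. By Eq.(2), $\Lambda\le C(1+\kappa(\rho^+))$. The next lemma is a one-dimensional form of the contact set argument behind the Alexandrov–Bakelman–Pucci estimate [2, Ch. 3].

*Lemma 5.3:* There is a compact set $\Gamma\subset[1/(2\sqrt K),\sqrt K]$, of measure at least $1/(C\Lambda)$, such that

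$$\sigma(u)-T_a(u)\ge(u-a)^2/C\qquad\text{for all }a\in\Gamma,\ u\in U. \tag{15}$$

The constant $C$ depends only on $K$.

*Proof:* Put $\tilde\sigma(u)=\sigma(u)-1/(2Ku)$. For $v\in[1,2]$, the function $\tilde\sigma(u)+vu$ tends to infinity at both ends of $(0,\infty)$. Let $\Gamma$ be the set of all global minimizers of these functions.

At a minimizer $a$ we have $\tilde\sigma'(a)=-v$, so Eq.(2) gives $1/(4K)\le a^2\le K$. The set $\Gamma$ is thus bounded, and it is closed by continuity. The function $-\tilde\sigma'$ is $C\Lambda$-Lipschitz on $U$ and maps $\Gamma$ onto $[1,2]$. This gives the bound on the measure.

Finally, $\tilde\sigma$ lies above its tangent at $a\in\Gamma$. Hence

$$\sigma(u)-T_a(u)\ge\frac1{2K}\Big(\frac1u-\frac1a+\frac{u-a}{a^2}\Big)=\frac{(u-a)^2}{2Kua^2}.\qquad■$$

*Proof of item 2:* Take $\mathcal Y=[K^{-3/2},2K^{3/2}]$, which contains $\sigma(\Gamma)$. Let $\mathcal T$ be the set of tangents $T_a$ for which $a$ is a multiple of $\epsilon$ in the interval $[1/C,C]$ of Lemma 5.2. There are at most $C/\epsilon$ of them.

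Each $\mathcal J_y$ contains a multiple of $\epsilon$. So if the iteration succeeds from every test point of $(P_y)$, then $(u^*,\sigma(u^*))$ lies within vertical distance $\mu=C\rho^+$ of a line of $\mathcal T$.

We claim that one line serves only a small part of $\Gamma$. Suppose that the graph of $\sigma$ is within $\mu$ of the line at three points $u_1<u_2<u_3$ of $\Gamma$. Then the chord from $u_1$ to $u_3$ exceeds $\sigma(u_2)$ by at most $2\mu$. Apply Eq.(15) with $a=u_2$ at $u_1$ and $u_3$, and take the convex combination that represents $u_2$. The same excess is then at least $(u_2-u_1)(u_3-u_2)/C$.

Thus every point served by the line is within $C\sqrt{\rho^+}$ of the smallest or the largest such point. All the lines of $\mathcal T$ together serve a subset of $\Gamma$ of measure at most $C\sqrt{\rho^+}/\epsilon$.

The image under $\sigma$ of the rest of $\Gamma$ consists of multipliers for which the iteration fails from some test point. Since $|\sigma'|\ge1/C$ on $U$, it has measure at least

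$$\frac1{C\Lambda}-C\frac{\sqrt{\rho^+}}{\epsilon}. \tag{16}$$

For $b>\frac23(k+1)$, we have $\sqrt{\rho^+}/\epsilon=\rho^{3b/2-(k+1)}\to0$. Choose a sequence $\rho^+\to0$ along which $\kappa$ is bounded. The corresponding failure sets lie in $\mathcal Y$, and their measures are eventually bounded below. By Fatou's lemma, a set of positive measure of multipliers belongs to infinitely many of them. ■

*Remark 5.4:* For the kernel of Eq.(6) and $b>\frac23(k+1)$, the bound in Eq.(16) is at least $w(\rho^+)/C$ for small $\rho$. Each fixed multiplier eventually leaves the failure sets, by Theorem 3.2, but these sets are never empty. The value of $\rho$ from which Theorem 3.2 applies is therefore not uniform in the multiplier.

### C. Several corrections

*Proposition 5.5:* Fix $l\ge1$ and an upper bound on $\Lambda$. There is a constant $C_l$ such that the following holds for small $\rho^+$, for every $u^*\in\Gamma$ and $y=\sigma(u^*)$. With $t=C_l(\rho^+)^{2^{-l}}$, each of the intervals $[u^*-t,u^*]$ and $[u^*,u^*+t]$ contains a point $a$ such that $l$ corrections from $(\rho^+a,0)$ produce no accepted point.

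*Proof:* Let $e(a)=y-T_a(u^*)$, so that $N(a)-u^*=e(a)/\sigma'(a)$ and $|e(a)|\le\Lambda(a-u^*)^2$. The secant slope $\zeta(a)=(\sigma(a)-y)/(a-u^*)$ satisfies

$$\zeta(u^*)=\sigma'(u^*),\qquad \zeta'(a)=\frac{e(a)}{(a-u^*)^2}.$$

Consider an interval of small length $\tau$ with endpoint $u^*$, and let $\mu$ be the maximum of $|e|$ on it. By Eq.(15), $\zeta$ changes by at least $\tau/C$ across this interval. Hence

$$\frac\tau C\le\int_0^\tau\min\Big(\Lambda,\frac{\mu}{s^2}\Big)\,ds\le2\sqrt{\Lambda\mu},$$

and so $\mu\ge\tau^2/C$. By continuity, the image of the interval under $N$ contains an interval of length $\tau^2/C$ with endpoint $u^*$.

Repeating this $l$ times, we find a starting point whose $l$-th iterate is at distance at least $t^{2^l}/C$ from $u^*$. Near $u^*$, Newton steps do not increase the distance to $u^*$, so the earlier iterates are at least as far. For large $C_l$, all their residuals exceed $\rho^+$. ■

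*Proof of item 3:* Here $\Gamma$ and $\Lambda$ do not depend on $\rho$. Fix $u^*\in\Gamma$ and $y=\sigma(u^*)$. Then $\bar s(\rho)=\rho u^*$, so $s_0=\rho^+u^*$ in Eq.(14), and $u^*$ is an endpoint of $\mathcal J_y$. If $b>(k+1)2^l/(2^l+1)$, the length $\rho^{k+1-b}$ of $\mathcal J_y$ exceeds $C_l(\rho^+)^{2^{-l}}$ for small $\rho$. Proposition 5.5 applies. ■

## VI. An illustration

The difference between the barriers can be computed by hand. Take $(P_1)$ with $k=1$, $1<b<2$, and the test point $z=\rho$. For small $\rho$, both the logarithm and the kernel of Eq.(6) have $u^*=1$ and give the extrapolate $a=1-\epsilon$, with $\epsilon=\rho^{2-b}$.

For the logarithm, $N(a)=2a-a^2$. After $l$ corrections, the residual is $\epsilon^{2^l}/(1-\epsilon^{2^l})$. For the kernel of Eq.(6), the interval $[1-h/4,1]$ lies in one affine piece of $\sigma$. One correction then gives a zero residual as soon as $\epsilon\le h/4$.

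**TABLE I.** Corrections needed on $(P_1)$ from this test point, as $\rho\to0$

| $b$ | 1.3 | 1.5 | 1.7 | 1.9 | 1.99 |
|---|---|---|---|---|---|
| logarithm | 1 | 2 | 3 | 5 | 8 |
| kernel of Eq.(6) | 1 | 1 | 1 | 1 | 1 |

## VII. Conclusion and future work

At regular solutions, an interior SUMT method can match the orders known for the quadratic loss. On convex quadratically constrained problems it can do so while keeping the classical iteration bound. Table II summarizes the orders; its first two numerical columns follow from [5] and from Lemmas 3.2, 3.3 and 4.1 of [6].

**TABLE II.** Limiting orders guaranteed at regular solutions

| variant | logarithm | quadratic loss | kernel of Eq.(6) |
|---|---|---|---|
| order 1, one correction | $\frac43$ | $2$ | $2$ |
| order $k$, one correction | $\frac23(k+1)$ | $k+1$ | $k+1$ |
| inexact, one correction | $\frac23(1+c)$ | $1+c$ | $1+c$ |
| order $k\ge2$, no correction | $\frac{k+1}2$ | $\frac{k+1}2$ | $\frac{k+1}2$ |

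In the exact variants, the last column is optimal among log-like kernels, and the logarithm is optimal among uniformly self-concordant ones. With one correction, the two limits differ by a factor $\frac32$, and an arbitrarily slow divergence of $\kappa$ recovers the whole factor.

The limits of Section V concern separable kernels, the test $\|\Phi\|\le\rho$, and the prescribed update $\rho^+=\rho^b$. They bound what is guaranteed from all accepted points, and a particular run may do better. Adaptive choices of $\rho^+$ remain to be studied. We have not tested the new barrier numerically, and the practical choice of $h$ and $w$ is left for future work, as is the ill-conditioning of the primal Hessian, for which the techniques of [3] and [5] are a natural starting point.
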